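# On the Relative Sizes of PAC-Learnable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fortnow et al. used effective measure and category to find where the learnable sets of inductive inference become large, and asked for a similar analysis of PAC-learning. The answers published so far say that PAC-learnable sets are small. We show that they can have polynomial-time dimension one. More exactly, if any polynomial-size family of concepts has positive typical dimension, then some PAC-learnable family has typical dimension one, and this happens if and only if subexponentially secure one-way functions exist. We also find the exact condition for smallness in category, and in measure for typical members. In both cases it is $BPP\neq EXP$.

## 1 Introduction

A learning algorithm succeeds on some functions and fails on the rest, and one would like to compare the sizes of the two sets. Fortnow, Freivalds, Gasarch, Kummer, Kurtz, Smith and Stephan [FFG+98] did this for inductive inference. For several effective notions of size, they located the level of the learning hierarchy at which large sets first appear. Their large sets are built from functions that spell out their own programs. They ended by asking what happens in Valiant's PAC model [Val84], under suitably restricted notions of size.

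Self-description seems useless in that model, since the distribution of examples may avoid the place where the description is written. We show that it can be made to work. The resulting largeness is detected by Lutz's polynomial-time dimension [Lut03], a refinement of polynomial-time measure. Sets that are efficiently learnable in the mistake-bound model have dimension 0 [GLMV10, Hit07]. We prove that, if subexponentially secure one-way functions exist, then a PAC-learnable set has dimension 1. The crossover therefore lies between these two models, and it goes from the least possible size to the greatest.

The assumption is exactly the right one for the typical dimension of a family, which concerns randomly chosen members and gamblers given by circuits. Without it, every polynomial-size family has typical dimension 0, whether it is learnable or not. This equivalence, Theorem 5.4, is our main result. It implies, with no assumption, that the largest typical dimension of any such family is attained by a PAC-learnable one.

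Our languages describe their own past. Certain intervals of the lexicographic order encode a description of everything that precedes them. Any large enough set of positive examples from such an interval reveals the description, up to a short list. A learner can thus explain nearly all of any sample. A gambler, who must always bet on the next bit, gains almost nothing.

For category and measure the crossover depends on derandomization. The PAC-learnable languages form a meager set if and only if $BPP\ne EXP$. The same condition is necessary and sufficient for every learnable family to have measure zero once a probability-zero set of members is discarded. Under a weak worst-case derandomization hypothesis, nothing has to be discarded.

Lindner, Schuler and Watanabe [LSW00] proved that PAC-learnable subclasses of $P/poly$ have measure zero in $EXP$ if $EXP\neq MA$. Theorem 4.3 weakens this hypothesis. Gavaldà, López-Valdés, Mayordomo and Vinodchandran [GLMV10] proved that PAC-learnable classes have dimension 0 with respect to polynomial space, and with respect to quasipolynomial time when the sample size is a fixed polynomial. They left polynomial time open, and Corollary 5.5 addresses that case. Regan, Sivakumar and Cai [RSC95] used strong generators to show that $P/poly$ does not have measure zero. Nandakumar et al. [NPSS24] related one-way functions to the dimension of samplable sequences, with no requirement of learnability. The construction closest to ours is Blum's separation of the PAC and mistake-bound models [Blu94] (see also [Bun20]), from which we take the use of the tree of keys of [GGM86]. Blum writes the keys inside the examples. His concepts are therefore exponentially sparse and have dimension 0. We must convey keys longer than an example through the labels alone, while keeping the labels almost unbiased.

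## 2 Technical Preliminaries

**Notation 2.1**

1. Logarithms are to base 2, except for $\ln$.
2. Strings in $\{0,1\}^n$ are identified with the integers $0,\dots,N-1$, where $N=2^n$.
3. The *slice* $L_n$ of a language $L$ is its characteristic function on $\{0,1\}^n$, also viewed as a string of $N$ bits. We identify $L$ with the sequence $L_1L_2L_3\cdots$. Its first $\ell$ bits are denoted by $L{\upharpoonright}\ell$.

### 2.1 Measure, Dimension and Category

**Definition 2.2** A *martingale* is a function $d$ from $\{0,1\}^*$ to the nonnegative rationals with $d(\sigma)=(d(\sigma0)+d(\sigma1))/2$. Equivalently, $d(\sigma b)=d(\sigma)(1+(2b-1)\beta)$ for a *stake* $\beta\in[-1,1]$ that depends on $\sigma$. We speak of a $p$-, $p_2$- or $p/poly$-martingale if $d$ is computable in polynomial time, in quasipolynomial time, or by polynomial-size circuits, respectively.

These bounds refer to $|\sigma|$. A $p$-martingale thus has time $2^{O(n)}$ for each bet on slice $n$.

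**Definition 2.3** ([Lut92, Lut03]) The martingale $d$ *wins* on $L$ if $d(L{\upharpoonright}\ell)$ is unbounded. We write $\mu_p(S)=0$ if one $p$-martingale wins on all of $S$. For a resource bound $\Delta$ and nonempty $S$,
$$\dim_\Delta(S)=1-\sup_d\ \inf_{L\in S}\ \limsup_{\ell\to\infty}\frac{\log d(L{\upharpoonright}\ell)}{\ell},$$
where $d$ ranges over the $\Delta$-martingales. The *dimension of $S$ in $EXP$* is $\dim_{p_2}(S\cap EXP)$.

For category we use Fenner's locally computable strategies [Fen95].

**Definition 2.4** In the Banach-Mazur game for $S$, two players take turns properly extending a finite string. Player II wins if the limit lies outside $S$. A strategy is *local* if bit $i$ of its reply to $\sigma$, or the fact that the reply has no such bit, can be computed in time quasipolynomial in $|\sigma|+i$. The set $S$ is *meager* if player II has a local winning strategy.

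A local strategy played against itself produces a language in $EXP$. Hence $EXP$ is not meager.

### 2.2 Learning Theory

**Definition 2.5** A *learner* is a probabilistic polynomial-time machine that receives $1^n$ and $1^k$, draws labeled examples, and outputs a circuit. It *learns* $f:\{0,1\}^n\to\{0,1\}$ if the following holds for every $k$ and every distribution on $\{0,1\}^n$: given independent examples labeled by $f$, with probability at least $2/3$ its output has error at most $1/k$. A set $S$ of languages is *PAC-learnable* if one learner learns every slice of every member of $S$. The union of all PAC-learnable sets is denoted by $\mathcal L$.

Learners ask no membership queries. Giving them a polynomial bound on the size of the target would not enlarge $\mathcal L$, since the bound can be built into the machine.

**Definition 2.6** A *family* $F$ consists of a polynomial $s$ with positive integer coefficients and a polynomial-time predicate $F_r(x)$, for $x\in\{0,1\}^n$ and $r\in\{0,1\}^{s(n)}$. Let $S_F$ be the set of languages all of whose slices have the form $F_r$. We call $F$ PAC-learnable if $S_F$ is. A *random member* of $F$ is obtained by choosing $r$ uniformly and independently for each $n$.

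A set is *typical* for $F$ if it contains the random member with probability 1. The *typical dimension* of $F$ is the infimum of $\dim_{p/poly}(S)$ over the typical sets $S$.

We use three known facts about learning.

**Lemma 2.7**

1. [BEHW87] *Suppose a polynomial-time algorithm turns every sample of a target into a consistent circuit, taken from a set of $2^{poly(n)}$ circuits that depends only on $n$. Then it yields a learner for all such targets.*
2. [Sch90] *$\mathcal L\subseteq P/poly$.*
3. ([TV07]; see [KKO13]) *There is a language $A\in PSPACE$ such that $A\in\mathcal L$ implies $PSPACE=BPP$.*

### 2.3 Pseudorandomness

**Definition 2.8** A polynomial-time function is a *strong one-way function* if, for some $\gamma>0$ and all large $k$, no circuit of size $2^{k^\gamma}$ inverts it on more than a $2^{-k^\gamma}$ fraction of the $k$-bit inputs.

The reductions behind the next lemma are black-box and have polynomial overhead, so they apply at this level of security.

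**Lemma 2.9**

1. [HILL99] *If strong one-way functions exist, then there are $\gamma>0$ and a polynomial-time length-doubling map $G$ such that, for large $\kappa$, no circuit of size $2^{\kappa^\gamma}$ distinguishes $G$ on a uniform $\kappa$-bit seed from a uniform string with advantage $2^{-\kappa^\gamma}$.*
2. [IL89] *Suppose they do not exist. Let $\phi$ be a polynomial-time function and $\gamma>0$. For infinitely many $k$ there is a probabilistic circuit $A$ of size $2^{k^\gamma}$ such that, for uniform $z\in\{0,1\}^k$, the pairs $(A(\phi(z)),\phi(z))$ and $(z,\phi(z))$ have statistical distance at most $1/k$.*

**Definition 2.10** An *$\epsilon$-estimator* is a deterministic algorithm that takes $1^k$ and a circuit of size at most $k$, and outputs a rational in $[0,1]$ in time $O(2^{k^\epsilon})$. It is *accurate* on that input if its output is within $1/k$ of the circuit's acceptance probability. The *weak derandomization hypothesis* (WD) states that, for every $\epsilon>0$, some $\epsilon$-estimator is accurate on all circuits for infinitely many $k$.

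**Lemma 2.11**

1. [BFNW93] *If $EXP\not\subseteq P/poly$ then WD holds. If $EXP\subseteq P/poly$ then $EXP=MA=PSPACE$.*
2. [IW01] *Assume $BPP\ne EXP$. Let $\epsilon>0$, and let a probabilistic polynomial-time sampler produce a circuit of size at most $k$ on input $1^k$. Then there is an $\epsilon$-estimator that, for infinitely many $k$, is accurate on the sampled circuit with probability at least $1-1/k$.*

In both parts the estimator averages over all outputs of the generator built in the cited paper. Our last tool is an explicit extractor.

**Lemma 2.12** [GUV09] *There is a constant $C$ with the following property. For $2\le 2m\le\lambda$ there is a map $\mathrm{Ext}:\{0,1\}^\lambda\times\{1,\dots,R\}\to\{0,1\}^m$ with $R\le\lambda^C$, computable uniformly in polynomial time. If its first argument is uniform on any set of at least $2^{2m}$ strings and its second is uniform, then its output is within statistical distance $1/4$ of uniform.*

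## 3 Category

We begin with meagerness as the meaning of "small." Here the answer follows quickly from known results. Either all learnable languages together form a small set, or every language in $EXP$ is learnable.

**Theorem 3.1** *$\mathcal L$ is meager if and only if $BPP\neq EXP$.*

**Proof:** Every language in $BPP$ is in $\mathcal L$: the learner amplifies the probabilistic algorithm, fixes its coins at random, and outputs the resulting circuit. So if $BPP=EXP$, then $\mathcal L$ contains $EXP$ and is not meager.

Assume $BPP\ne EXP$. Then some $A\in EXP$ lies outside $\mathcal L$. If $EXP\not\subseteq P/poly$ this follows from Lemma 2.7.2. Otherwise $PSPACE=EXP\neq BPP$, and Lemma 2.7.3 applies.

List the clocked learners as $M_1,M_2,\dots$. Each fails on infinitely many slices of $A$, since finitely many failures could be repaired with a table. The probability of producing error greater than $1/k$ is lower semicontinuous in the distribution. Thus every failure is witnessed by a rational distribution, and the pairs $(e,n)$ such that $M_e$ fails on $A_n$ can be recursively enumerated.

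Given $\sigma$, player II copies the bits of $A$ from position $|\sigma|$ onward. The move ends at the least length $i>|\sigma|$ such that $i$ steps of the enumeration exhibit, for every $e\le|\sigma|$, a failure of $M_e$ on a slice copied in full during this move. This strategy is local. Every learner fails on some slice of the outcome. ∎

## 4 Polynomial-Time Measure

Next, "small" means measure zero. We turn a learner into a gambler whose capital after $\ell$ bits is at least $2^{\ell/\mathrm{polylog}\,\ell}$. The gambler has to estimate some acceptance probabilities. Circuits can always do this. A uniform gambler can do it often enough under WD, and on typical members under $BPP\ne EXP$.

The following lemma combines the test that a learner provides against random labels (see [Vad17]) with a random playout of the future (see [Yao82, CS11]). We add the option of forgetting an observed value. This makes the predictions as reliable as we wish.

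**Lemma 4.1** *Let $M$ be a learner and fix $\rho\in\{1,\frac12,\frac14,\dots\}$. There are a polynomially bounded power of two $B=B(n)$ and a deterministic polynomial-time procedure as follows. The procedure reads the values of $f:\{0,1\}^n\to\{0,1\}$ on a block of $B$ consecutive points. Before each value it requests estimates of the acceptance probabilities of at most three circuits, and announces a prediction and a weight $w\in[0,1]$. If $M$ learns $f$ and all estimates are within $1/(32B)$, then*
$$\sum_{\text{right predictions}}w\;-\;\frac1\rho\sum_{\text{wrong predictions}}w\;\ge\;\frac12. \tag{1}$$
*If $\rho=1$, there are two circuits per point, and they do not depend on earlier estimates.*

**Proof:** Let the polynomial $m=m(n)\ge1$ bound the number of examples that $M$ uses for error $1/16$. Let $B$ be the least power of two with $\rho B\ge128m$.

We define a test on sets $\sigma$ of labeled points. The empty set is accepted. Otherwise run $M$ for error $1/16$, drawing each example from $\sigma$ by reducing a random $\lceil\log|\sigma|\rceil$-bit number modulo $|\sigma|$. Accept if the hypothesis contradicts at most $|\sigma|/8$ of the labels.

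Each point is drawn with probability at least $1/(2|\sigma|)$. So if $M$ learns $f$, every $\sigma$ that agrees with $f$ is accepted with probability at least $2/3$. Suppose instead that the labels are uniformly random. Once the coins and the drawn points are fixed, at most $2^m$ hypotheses are possible. By Hoeffding's inequality the test accepts with probability at most $2^m\exp(-|\sigma|/4)$.

Let the block be $x_0,\dots,x_{B-1}$. For a labeled subset $\sigma$ of $\{x_0,\dots,x_{i-1}\}$, extend $\sigma$ by including each of $x_i,\dots,x_{B-1}$ independently with probability $\rho$, with a uniform label. Let $\Phi_i(\sigma)$ be the probability that the test accepts the extension. It is the acceptance probability of a circuit that can be built in polynomial time. Writing $\sigma^b=\sigma\cup\{(x_i,b)\}$, we have
$$\Phi_i(\sigma)=(1-\rho)\Phi_{i+1}(\sigma)+\tfrac\rho2\Phi_{i+1}(\sigma^0)+\tfrac\rho2\Phi_{i+1}(\sigma^1).$$
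When $i=0$, Chebyshev's inequality shows that fewer than $\rho B/2$ points are included with probability at most $1/32$. Hence $\Phi_0(\emptyset)\le 1/32+2^m\exp(-16m)\le1/16$.

BEGIN ALGORITHM

Start with $\sigma=\emptyset$. For $i=0,\dots,B-1$:

1. Obtain estimates $v_*,v_0,v_1\in[0,1]$ of $\Phi_{i+1}(\sigma),\Phi_{i+1}(\sigma^0),\Phi_{i+1}(\sigma^1)$. If $\rho=1$, omit the first request and set $v_*=1$.
2. Let $v=(1-\rho)v_*+\frac\rho2(v_0+v_1)$, and let $g_b=\min(v_*,v_b)-v$ for $b=0,1$.
3. Predict a bit $p$ that maximizes $g_p$, with weight $w=\max(g_p,0)$.
4. Read $b=f(x_i)$. If $v_b\le v_*$, replace $\sigma$ by $\sigma^b$.

END OF ALGORITHM

Clearly $g_p\le w$. We claim that $g_{1-p}\le-w/\rho$. If $w=0$ this holds because $g_{1-p}\le g_p\le0$. Otherwise
$$0=(1-\rho)(v_*-v)+\tfrac\rho2(v_p-v)+\tfrac\rho2(v_{1-p}-v)\ge(1-\tfrac\rho2)w+\tfrac\rho2g_{1-p},$$
which gives the claim.

In each round the current value of $\Phi$ increases by at most $g_b+1/(16B)$. It starts at most $1/16$. It ends at least $2/3$, because $\sigma$ agrees with $f$. The left side of (1) is therefore at least $2/3-1/8>1/2$. Finally, if $\rho=1$ then $\sigma$ always consists of all the values read so far. ∎

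One may read $w$ as the probability of speaking. In expectation, the predictor then speaks on an inverse polynomial fraction of the points, and its wrong predictions number at most $\rho$ times its right ones.

For betting, $\rho=1$ suffices. For large $n$, cut slice $n$ into blocks of length $B$ and use the stake $(2p-1)w/(4B)$. Call a block *bad* if one of its estimates misses the tolerance of the lemma. Recall that $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. By (1), the natural logarithm of the capital grows by at least $\frac1{8B}-\frac1{16B}=\frac1{16B}$ on a block that is not bad. On any block, or part of one, it falls by at most $1/2$. Consequently:

$(*)$ If $M$ learns the slice and at most a $1/(32B)$ fraction of the blocks are bad, then the capital is multiplied over the slice by at least $\exp(N/(32B^2))$.

**Theorem 4.2** *For every PAC-learnable $S$ there are a constant $c$ and a $p/poly$-martingale $d$ such that $d(L{\upharpoonright}\ell)\ge2^{\ell/\log^c\ell}$ for all $L\in S$ and all large $\ell$.*

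**Proof:** By Hoeffding's inequality and a union bound, some list of $poly(k)$ inputs estimates the acceptance probability of every circuit of size $k$ within $1/k$. Wire such lists into the gambler, so that no block is bad. If the prefix ends in slice $n$, then slice $n-1$ has contributed a factor $\exp(2^n/poly(n))$. All other completed blocks have also gained, and the unfinished block has cost at most a constant factor. ∎

The next two theorems use a single $p$-martingale $d^*=\sum_{n\ge1}2^{-n}d_n$. Here $d_n$ is the average of $n2^n$ martingales, indexed by $1\le e\le n$ and $1\le k\le2^n$. Each starts with capital 1 and bets only on slice $n$. Its stake is the output of program $e$, run for $2^n$ steps on $n$, $k$ and the part of the slice seen so far. An invalid or missing output counts as 0. Since $d_n=1$ before slice $n$ begins, $d^*$ is exactly computable in polynomial time. It wins on $L$ whenever, for infinitely many $n$, some component of $d_n$ achieves the gain in $(*)$.

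**Theorem 4.3** *If WD holds then $\mu_p(\mathcal L)=0$.*

**Proof:** Let $M$ learn all slices of $L$. Let $k(n)\ge128B^2$ be an increasing polynomial that bounds the sizes of the circuits in Lemma 4.1. Choose $\epsilon$ so that $k(n+1)^\epsilon\le\sqrt n$ for large $n$, and take the $\epsilon$-estimator given by WD. Let program $e$ compute the stakes described above, using this estimator with parameter $k$.

Every large $k$ lies in one interval $[k(n),k(n+1))$, and the program then meets its time limit on slice $n$. If the estimator is accurate on all circuits for this $k$, no block is bad. So $(*)$ applies for infinitely many $n$, and $d^*$ wins on $L$. ∎

WD follows from $EXP\neq MA$ by Lemma 2.11.1. It also follows from promise-$BPP$ = promise-$P$. For typical members we can identify the weakest possible hypothesis.

**Theorem 4.4** *Every PAC-learnable family has a typical set of $p$-measure zero if and only if $BPP\ne EXP$.*

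**Proof:** Assume $BPP\neq EXP$, and let $M$ learn $F$. Choose $k(n)$ and $\epsilon$ as in the previous proof. Consider the following sampler. On input $1^k$ it finds $n$ with $k(n)\le k<k(n+1)$, chooses $r$ uniformly, and outputs a uniformly chosen one of the $2N$ circuits requested on the slice $F_r$. This takes polynomial time, by the last sentence of Lemma 4.1.

Take the estimator that Lemma 2.11.2 gives for this sampler. For infinitely many $k$, the expected fraction of bad blocks is at most $2B/k\le1/(64B)$. For the corresponding $n$, statement $(*)$ applies with probability at least $1/2$. The slices are independent, so $d^*$ wins almost surely.

Now assume $BPP=EXP$. Some $A\in EXP$ defeats every $p$-martingale [Lut92]. Let $F_r(x)$ be the answer, with coins $r$, of an algorithm for $A$ whose error is at most $2^{-2n-1}$. The random member of $F$ equals $A$ with probability at least $1/2$, so every typical set contains $A$. Since $NP\subseteq BPP$, an $r$ consistent with a given sample can be found in probabilistic polynomial time with exponentially small error. By Lemma 2.7.1, $F$ is PAC-learnable. ∎

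## 5 Dimension

We now measure size by dimension, and here learnable sets can be large. We first show how to write a message into a set so that every large enough subset reveals it. We use this to build a learnable family on which the winnings in Theorem 4.2 are essentially the best possible. We then prove that the assumption used is necessary.

The graph in the next lemma is obtained from an extractor in the manner of Wigderson and Zuckerman [WZ99]. Applying it to every prefix of the message makes decoding efficient.

**Lemma 5.1** *Let $\lambda\ge\max(n,2)$ and $q\ge1$. There are $m=O(\log(\lambda q))$ and sets $Z(u,j)\subseteq\{0,1\}^n$, for $u\in\{0,1\}^\lambda$ and $j\in\{0,1\}^m$, such that the following hold with $K=2^{2m}$.*

1. *Membership in $Z(u,j)$ is decidable in time $poly(\lambda,q)$.*
2. *For all $x$ and $u$, at most a $1/q$ fraction of the $j$ satisfy $x\in Z(u,j)$.*
3. *For every $j$ and every $X\subseteq\{0,1\}^n$ with $|X|\ge K$, fewer than $K$ strings $u$ satisfy $X\cap Z(u,j)=\emptyset$. They can be listed in time $poly(\lambda,q,|X|)$.*

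**Proof:** Let $m=\lceil\log(q\lambda^{2C+1})\rceil$, with $C$ from Lemma 2.12. If $2m>\lambda$ then $K>2^n$, and empty sets will do. Otherwise, for a string $v$ of length at most $\lambda$, let
$$\Gamma(v)=\{\mathrm{Ext}(v0^{\lambda-|v|},i):1\le i\le R\}.$$
For a set $X$, let $\Gamma(X)$ be the union of the $\Gamma(x)$ with $x\in X$. If $X$ consists of at least $K$ strings of one length, then $\Gamma(X)$ covers at least $3/4$ of $\{0,1\}^m$. Define
$$Z(u,j)=\{x:\ j\in\Gamma(x)\oplus\Gamma(v)\text{ for some nonempty prefix }v\text{ of }u\},$$
where $\oplus$ denotes the set of all bitwise sums. Item 1 is clear. For given $x$ and $u$, at most $\lambda R^2\le2^m/q$ values of $j$ qualify. This is item 2.

For item 3, call $v$ *alive* if $\Gamma(v)$ is disjoint from $j\oplus\Gamma(X)$. The sets $\Gamma(v)$ of alive strings together cover at most $1/4$ of $\{0,1\}^m$. Hence fewer than $K$ strings of each length are alive. Now $X\cap Z(u,j)=\emptyset$ exactly when all nonempty prefixes of $u$ are alive. A breadth-first search that extends only alive strings finds all such $u$. ∎

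**Theorem 5.2** *Assume that strong one-way functions exist, and let $a,c\ge1$ be integers. There is a family $F$ with the following properties.*

1. *$F$ is PAC-learnable. The learner is deterministic, uses only the positive examples, and always outputs a subset of the target.*
2. *Let $d$ be a martingale computed on inputs of length $\ell$ by circuits of size $2^{O(\log^a\ell)}$. Almost surely, the random member $L$ of $F$ satisfies $d(L{\upharpoonright}\ell)\le2^{\ell/\log^c\ell}$ for all large $\ell$.*

**Proof:** Take $G$ and $\gamma$ from Lemma 2.9.1. Let $\kappa=\kappa(n)\ge2$ be a polynomial with $\kappa^\gamma\ge n^{a+1}$. Put $\delta=n^{-c-3}$, and apply Lemma 5.1 with $\lambda=n\kappa$ and $q=n/\delta$. Both $2^m$ and $K$ are polynomially bounded in $n$.

BEGIN CONSTRUCTION

*Keys.* The string $r$ consists of a root key in $\{0,1\}^\kappa$, a string $j\in\{0,1\}^m$, and ignored padding. The root key belongs to the empty string. For $|y|<n$, let $key(y0)$ and $key(y1)$ be the two halves of $G(key(y))$. For $x\in\{0,1\}^n$, let $bit(x)$ be the first bit of $key(x)$.

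*Descriptions of the past.* For $t=t_1\cdots t_n$, let $P_t\in\{0,1\}^\lambda$ consist of $n$ fields. Field $i$ is $key(t_1\cdots t_{i-1}0)$ if $t_i=1$, and is $0^\kappa$ otherwise.

*Intervals.* For $t\ne0$, let $I_t$ be the set of $n$-bit strings that agree with $t$ up to and including its last 1. This is an interval with least element $t$. Each point lies in at most $n$ of these intervals.

*The concept.* Call $x$ *masked* if $x\in I_t\cap Z(P_t,j)$ for some $t\neq0$. Let
$$F_r(x)=\begin{cases}0&\text{if }x\text{ is masked;}\\ bit(x)&\text{otherwise.}\end{cases}$$

END OF CONSTRUCTION

The predicate $F_r(x)$ is computable in polynomial time. We record two further properties.

(A) *For $x<t$, the value $F_r(x)$ is computable in polynomial time from $x$, $t$, $P_t$ and $j$.* To see this, let $i$ be the first place where $x$ and $t$ differ, so that $x_i=0$ and $t_i=1$. The first $i-1$ fields of $P_x$ and $P_t$ coincide. Field $i$ of $P_t$ is $key(x_1\cdots x_i)$, which yields $bit(x)$ and the remaining fields of $P_x$. If $x\in I_{t'}$, then $P_{t'}$ is obtained from $P_x$ by zeroing a final segment of its fields. So we can also decide whether $x$ is masked.

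This procedure runs with arbitrary strings $u$ and $j'$ in place of $P_t$ and $j$. We write $E_{t,u,j'}(x)$ for its output.

(B) *Each fixed $x$ is masked with probability at most $\delta$.* Since $j$ is independent of the keys, this follows from Lemma 5.1.2 and a union bound over the intervals that contain $x$.

We first prove item 1. Let $Y$ be the set of positive points in a sample of $F_r$.

BEGIN ALGORITHM

1. Among the at most $n|Y|$ intervals that meet $Y$, find the largest $t$ with $|Y\cap I_t|\ge K$. If there is none, set $t=0$ and go to step 4.
2. For every $j'\in\{0,1\}^m$, list all $u$ such that $Y\cap I_t$ is disjoint from $Z(u,j')$.
3. Keep those pairs $(u,j')$ for which $E_{t,u,j'}(x)=1$ at every $x\in Y$ below $t$.
4. Output the following hypothesis. A point $x<t$ is accepted if $E_{t,u,j'}(x)=1$ for every pair kept. A point $x\ge t$ is accepted if it is in $Y$.

END OF ALGORITHM

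The algorithm runs in polynomial time by Lemma 5.1.3. Positive points are not masked, so if $t\ne0$ the true pair $(P_t,j)$ is listed in step 2. By (A) it is kept in step 3. The hypothesis therefore contains $Y$ and is contained in $F_r$. In particular it is consistent with the whole sample.

The points above $t$ are partitioned by the intervals $I_{t'}$ with $t'=t_1\cdots t_{i-1}10^{n-i}$, where $i$ ranges over the places with $t_i=0$. Each such $t'$ exceeds $t$, so its interval holds fewer than $K$ points of $Y$. Thus at most $nK$ points of $Y$ lie at or above $t$. The hypothesis is determined by these points, by $t$, and by fewer than $2^mK$ pairs. This is $poly(n)$ bits, whatever the size of the sample. Lemma 2.7.1 now gives item 1.

We turn to item 2. Let $\theta=\theta(n)=\lceil N/n^{c+1}\rceil$. We claim that, for large $n$ and every choice $\sigma$ of the earlier slices with $d(\sigma)>0$,
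$$\Pr_r\big[\,d(\sigma\tau)\ge2^\theta d(\sigma)\text{ for some prefix }\tau\text{ of }F_r\,\big]\le6/n^2. \tag{2}$$

For a string $\tau$, let $\tau'$ be its shortest prefix that reaches the threshold in (2), or $\tau$ itself if no prefix does. Put
$$D(\tau)=\frac12\left(1+\frac{d(\sigma\tau')}{d(\sigma)}\right).$$
Then $D$ is a martingale with initial capital 1, and $D\ge1/2$. With $\sigma$ wired in, it is computed on strings of length at most $N$ by circuits of size $2^{O(n^a)}$. Let $\beta_x$ be its stake at the point $x$ when it plays against $F_r$. By (A), a circuit of size $2^{O(n^a)}$ computes $\beta_x$ from $P_x$ and $j$.

Fix $x$ and define hybrids $H_0,\dots,H_n$ for the pair $(P_x,bit(x))$. In $H_i$, the string $key(x_1\cdots x_i)$ and the keys among the first $i$ fields of $P_x$ are independent and uniform. Deeper keys are derived with $G$. Thus $H_0$ is the true distribution, and $H_{i+1}$ arises from $H_i$ by replacing one output of $G$ with a uniform string. In $H_n$, the value $bit(x)$ is uniform and independent of $(P_x,j)$, so $(2\,bit(x)-1)\beta_x$ has mean 0.

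Consider a circuit that accepts with probability $(1+(2\,bit(x)-1)\beta_x)/2$, up to a rounding error of $2^{-n}$. Its size is $2^{O(n^a)}$, far below $2^{\kappa^\gamma}$. So it has advantage at most $2^{-\kappa^\gamma}$ between adjacent hybrids. In the true distribution we obtain
$$\mathbb E\big[(2\,bit(x)-1)\beta_x\big]\le2n2^{-\kappa^\gamma}+4\cdot2^{-n}\le\delta .$$
Together with (B), this gives $\mathbb E[(2F_r(x)-1)\beta_x]\le3\delta$. Since $\ln(1+z)\le z$, summing over $x$ yields $\mathbb E[\ln D(F_r)]\le3\delta N$. Hence
$$\mathbb E[\log(2D(F_r))]\le5\delta N+1.$$
The variable $\log(2D(F_r))$ is nonnegative, and it is at least $\theta$ on the event in (2). Markov's inequality bounds the probability of that event by $(5\delta N+1)/\theta\le6/n^2$. This proves (2).

If $d$ ever reaches 0, it stays there. By (2) and the Borel-Cantelli lemma, almost surely only finitely many slices begin with positive capital and reach their threshold. For a prefix that ends in slice $n$ we then have
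$$\log d(L{\upharpoonright}\ell)\le O(1)+\sum_{i\le n}\theta(i)=O(2^n/n^{c+1}).$$
As $\ell=\Theta(2^n)$, this is below $\ell/\log^c\ell$ for large $\ell$. ∎

By Theorem 4.2, no single learnable family satisfies item 2 for every $c$. By Lemma 4.1 with small $\rho$, some almost forced values, like those at our masked points, must occur in every learnable family.

The converse follows the extrapolation method of Impagliazzo and Levin [IL90]; compare [NPSS24]. The gambler looks only at a short window of the past, so that the function to be inverted runs in polynomial time.

**Theorem 5.3** *If strong one-way functions do not exist, then every family has typical dimension 0.*

**Proof:** Let $F$ be a family with polynomial $s$. Given $k$, let $n$ be largest with $n(s(n)+n)\le k$, and let $W$ be the least power of two with $W\ge n^2s(n)$. For large $n$, cut each slice $i$ with $n/2<i\le n$ into windows of $W$ consecutive points.

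Define $\phi$ on $z\in\{0,1\}^k$ as follows. Read from $z$ pairs $(r_i,x_i)\in\{0,1\}^{s(i)}\times\{0,1\}^i$ for $n/2<i\le n$, ignoring any remaining bits. Let $h_i$ be the sequence of values of $F_{r_i}$ on the points that precede $x_i$ in its window. Output $1^k$ and all the pairs $(x_i,h_i)$. This takes polynomial time.

Choose $\gamma$ so that $k^\gamma\le n$ for large $k$. For infinitely many $k$, Lemma 2.9.2 gives an inverter of size $2^n$ with statistical error at most $1/k\le1/n^2$.

We predict $F_{r_i}(x_i)$ from $(x_i,h_i)$ by sampling the other pairs, applying the inverter to obtain $r_i'$, and answering $F_{r_i'}(x_i)$. Let $\pi$ be the conditional probability that $F_{r_i}(x_i)=1$, given $(x_i,h_i)$. With a perfect inverter the error probability would be $\mathbb E[2\pi(1-\pi)]\le\mathbb E[H(\pi)]$, where $H$ is binary entropy. By the chain rule, the conditional entropies within one window add up to at most $s(n)$. So $\mathbb E[H(\pi)]\le s(n)/W\le1/n^2$, and the actual error probability is at most $2/n^2$. Fixing the coins gives a deterministic circuit of size $2^{O(i)}$ with no larger error, averaged over $r_i$ and $x_i$.

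Choose an infinite sequence of these values $n$, each more than twice the one before. On the slices $i\in(n/2,n]$, bet so that the capital is multiplied by $2-2/n$ after a right prediction and by $2/n$ after a wrong one. Place no other bets. This defines a $p/poly$-martingale.

The expected number of wrong predictions on these slices is at most $2^{n+2}/n^2$. The number therefore exceeds $2^n/\sqrt n$ with probability at most $4n^{-3/2}$, and almost surely it does so only finitely often. There are $O(2^{n/2})$ earlier positions, and no bet up to slice $n$ lowers the logarithm of the capital by more than $\log n$. Hence, almost surely, the logarithm of the capital at the end of slice $n$ is $(1-o(1))2^{n+1}$ along the chosen sequence. The prefix read has length $2^{n+1}-2$. So $F$ has a typical set of dimension 0. ∎

**Theorem 5.4** *The following are equivalent.*

1. *Strong one-way functions exist.*
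2. *Some family has positive typical dimension.*
3. *Some PAC-learnable family has typical dimension 1.*

**Proof:** Assume 1, and take $F$ from Theorem 5.2 with $a=c=1$. For each $p/poly$-martingale $d$, every typical set contains an $L$ with $\log d(L{\upharpoonright}\ell)\le\ell/\log\ell$ for large $\ell$. This gives 3. Clearly 3 implies 2. Theorem 5.3 shows that 2 implies 1. ∎

**Corollary 5.5** *If strong one-way functions exist, then some PAC-learnable set $S$ has $\dim_p(S)=1$, and $\mathcal L$ has dimension 1 in $EXP$. At the same time $\mu_p(\mathcal L)=0$.*

**Proof:** Every $p$-martingale is a $p/poly$-martingale, so we may take $S=S_F$ for the family in Theorem 5.4.3.

Given a $p_2$-martingale $d$, choose $a$ so that Theorem 5.2 applies to it, and let $c=1$. Build $L$ one slice at a time, using the first $r$ that avoids the event in (2), or the all-zero string if there is none. For large $n$ such an $r$ exists as long as the capital is positive. Exhaustive search finds it in time $2^{poly(n)}$. Thus $L\in\mathcal L\cap EXP$ and $\log d(L{\upharpoonright}\ell)\le o(\ell)$, which proves the second assertion.

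Finally, strong one-way functions imply $EXP\not\subseteq P/poly$. So WD holds, and Theorem 4.3 applies. ∎

## 6 Conclusions and Open Problems

Self-description makes learnable sets large in the PAC model too, provided that a concept describes only its past. If strong one-way functions exist, PAC-learnable sets are meager and have measure zero, and yet they can have dimension one. The step from mistake-bound learning to PAC-learning is where the dimension jumps. A gambler can always win $2^{\ell/\mathrm{polylog}\,\ell}$ on a learnable set, and in general cannot win more.

Two of our equivalences concern typical members, and we have not proved their worst-case versions. The statement $\mu_p(\mathcal L)=0$ follows from WD and implies $BPP\ne EXP$. We do not know whether it is equivalent to either. Likewise, Theorem 5.3 uses both random members and nonuniform gamblers. We leave open the exact assumption needed for a PAC-learnable set of positive $p$-dimension.
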